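# Strong Consistency of Multivariate Batch Means in Growing Dimension under Polynomial Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output analysis for Markov chain Monte Carlo (MCMC) rests on an estimate of the covariance matrix in the Markov chain central limit theorem. For a fixed number $p$ of expectations, Vats, Flegal and Jones proved that multivariate batch means is strongly consistent given $2+\delta$ moments and polynomial ergodicity of order $m>1+2/\delta$. How large may $p$ be? We answer this for the same range of $\delta$ and $m$. Below an explicit critical dimension, the estimator is strongly consistent in relative operator norm if and only if $p$ is negligible compared with the number of batches. The exponent of the critical dimension cannot be improved, even for reversible chains. Only the top of the spectrum is affected by this threshold. A harmonic mean of batch means estimators removes it, and is strongly consistent in dimension up to $n^{1-\epsilon}$ for a run of length $n$. We also find the exact factor by which batch means inflates the multivariate effective sample size.

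## 1 Introduction

One MCMC run is often used to estimate hundreds of expectations. Their joint Monte Carlo error is usually assessed from a few hundred batch means. The dimension is then comparable to the number of vectors from which a covariance matrix is estimated, and theory for a fixed dimension is a poor guide.

Let $\{X_t\}$ be a Markov chain with invariant distribution $F$, and let $Y_t=g(X_t)\in\mathbb R^p$. Write $\theta=\mathrm E_Fg$, $\Lambda=\mathrm{Var}_F\,g$ and
$$\Sigma=\sum_{h=-\infty}^{\infty}\mathrm{Cov}_F(Y_0,Y_h).$$
From $n$ draws form $a=\lfloor n/b\rfloor$ consecutive batches of size $b$, with means $\bar Y_1,\dots,\bar Y_a$ and grand mean $\bar Y$. The *multivariate batch means* (mBM) estimator of Chen and Seila (1987) is
$$\Sigma_n=\frac{b}{a-1}\sum_{j=1}^a(\bar Y_j-\bar Y)(\bar Y_j-\bar Y)^\top .$$

Building on Damerdji (1994) and Jones et al. (2006), Vats, Flegal and Jones (2019, Theorem 2) showed that $\Sigma_n\to\Sigma$ with probability 1. They assume $2+\delta$ moments, polynomial ergodicity of order $m>1+2/\delta$, a fixed $p$, and a batch size exceeding an unknown power of $n$. They propose high-dimensional asymptotics as a topic for further work. Under stronger assumptions, Banerjee and Vats (2024) made the power explicit, again for fixed $p$.

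The closest work on growing $p$ is Pengel, Yang and Zhou (2024). They derive consistency of batch means from Gaussian approximations, under drift, minorization and coordinatewise moment conditions. The almost sure error bounds in their Theorems 3.1 and 3.2 carry a factor of at least $p^{25/4}$, so they are $o(\sqrt n)$ only if $p=o(n^{2/25})$.

We study the spectrum of $\Sigma_n$ directly. Let $\Sigma=LL^\top$ be the Cholesky factorization and put $R_n=L^{-1}\Sigma_nL^{-\top}$. Then
$$\|R_n-I\|=\sup_{u\ne0}\left|\frac{u^\top\Sigma_nu}{u^\top\Sigma u}-1\right|$$
is the worst relative error in the Monte Carlo variance of a linear combination. Define
$$c=\frac pa,\qquad s=\frac{m\delta}{2+\delta},\qquad p^*(n,b)=\frac{n^{s/(m+1)}}{\min\{b,\;n^{1/(m+1)}\}}. \tag{1}$$
We call $p^*$ the *critical dimension*. The assumption $m>1+2/\delta$ says exactly that $s>1$, so $p^*$ is always at least a positive power of $n$. With the moment bound imposed uniformly over linear combinations, and $c$ bounded away from 1, we prove the following.

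(a) If $p$ is below $p^*$ by a power of $n$, then $\|R_n-I\|=2\sqrt c+c+o(1)$ with probability 1.

(b) If $p$ is above $p^*$ by a power of $n$, then $\|R_n-I\|$ can diverge even when $c\to0$.

(c) The smallest eigenvalue and the normalized determinant of $R_n$ are unaffected by $p^*$.

(d) A harmonic mean of mBM estimators is strongly consistent whenever $c\to0$, on either side of $p^*$.

For matrices with independent entries, the limits $(1\pm\sqrt c)^2$ behind (a) are classical (Bai and Yin, 1993), and the lower limit needs fewer moments than the upper one (Tikhomirov, 2015). Chafaï and Tikhomirov (2018) allow dependence within independent columns. Here the columns are also dependent on each other, and this dependence enters the critical dimension.

Section 2 contains the main theorem. Section 3 introduces the harmonic estimator, and Section 4 treats effective sample size. Section 5 gives two examples, one of which establishes (b), and Section 6 is a discussion. Proofs are in the supplementary material.

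### 1.1 An Illustrative Example

Vats et al. (2019, Section 5.4) fit a spatial-temporal model with $p=185$ and $b=\lfloor n^{1/2}\rfloor$. The first two columns below are average run lengths and estimated effective sample sizes from their Table 6. The estimated efficiency per draw falls by more than a quarter as the run gets longer, although the true efficiency is constant.

Theorem 3 predicts that the estimate is too large by the factor
$$\psi(c)=e\,(1-c)^{(1-c)/c}, \tag{2}$$
which increases from $1$ to $e$ on $(0,1)$.

| $n$ | $\widehat{\mathrm{ESS}}$ | $a$ | $\widehat{\mathrm{ESS}}/n$ | $\psi(p/a)$ | $\widehat{\mathrm{ESS}}/(n\psi)$ |
|---|---|---|---|---|---|
| 50000 | 55170 | 224 | 1.10 | 1.88 | 0.59 |
| 132748 | 105166 | 364 | 0.79 | 1.37 | 0.58 |

After the correction the two runs agree. Our conditions have not been verified for this sampler, so this is only an illustration.

## 2 Strong Consistency of the Multivariate Batch Means Estimator

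Let $g_1,g_2,\dots$ be a finite or infinite list of real functions. In dimension $p$ we take $g=(g_1,\dots,g_p)^\top$. The chain has kernel $P$ and is stationary unless stated otherwise. Fix $\delta>0$, $m>1+2/\delta$ and $K\ge1$.

**Condition 1.** For all $h\ge1$,
$$\beta(h):=\int\|P^h(x,\cdot)-F\|_{TV}\,F(dx)\le Kh^{-m}.$$

**Condition 2.** For every $p$, $\mathrm E_F\|g\|^{2+\delta}<\infty$, the matrix $\Sigma$ is positive definite, and
$$\left(\mathrm E_F|u^\top(g-\theta)|^{2+\delta}\right)^{1/(2+\delta)}\le K\,(u^\top\Sigma u)^{1/2}\quad\text{for all }u\in\mathbb R^p .$$

Polynomial ergodicity of order $m$ means $\|P^h(x,\cdot)-F\|_{TV}\le M(x)h^{-m}$ with $\mathrm E_FM<\infty$, and it implies Condition 1. For a finite list, the inequality in Condition 2 holds automatically for some $K$. For a reversible chain with nonnegative spectrum we have $\Sigma\succeq\Lambda$. It then suffices that the $L^{2+\delta}(F)$ and $L^2(F)$ norms of linear combinations be comparable, as they are for linear functions under a log-concave target.

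Fix $\gamma\in(0,1/2)$. Call $(n,b,p)$ *admissible* if $n^\gamma\le b\le n^{1-\gamma}$ and $p\le(1-\gamma)a$.

**Theorem 1.** *Let Conditions 1 and 2 hold and let $\eta>0$. There are $C_0,\kappa>0$, depending only on $\delta,m,\gamma,\eta$, with the following property. For every $N$, with probability at least $1-C_0KN^{-\kappa}$, all admissible $(n,b,p)$ with $n\ge N$ satisfy*
$$\left|\lambda_{\min}(R_n)-(1-\sqrt c)^2\right|\le\eta, \tag{3}$$
$$\left|(\det R_n)^{1/p}-1/\psi(c)\right|\le\eta, \tag{4}$$
$$-\eta\le\lambda_{\max}(R_n)-(1+\sqrt c)^2\le\eta+\frac{n^\gamma p}{p^*(n,b)}. \tag{5}$$

The bounds are simultaneous, so the sequences in the next result may be chosen from the output.

**Corollary 1.** *Let Conditions 1 and 2 hold. Suppose $n^\gamma\le b_n\le n^{1-\gamma}$ and $p_n\le n^{-\gamma}p^*(n,b_n)$ for all large $n$. Then, with probability 1,*
$$\|R_n-I\|\to0\quad\text{if and only if}\quad p_n/a_n\to0 .$$
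*If also $c_n=p_n/a_n\le1-\gamma$, then $\|R_n-I\|-(2\sqrt{c_n}+c_n)\to0$ with probability 1.*

*Remark 1.* For $b_n=\lfloor n^\nu\rfloor$, the critical dimension has order $n^\rho$, where
$$\rho=\frac{s}{m+1}-\min\Big\{\nu,\frac1{m+1}\Big\}\ge\frac{s-1}{m+1}>0 .$$
Take the common choice $\nu=1/2$, with $\delta>2$ and $m>3(2+\delta)/(\delta-2)$. Then $\rho>1/2$, and strong consistency holds exactly when $p_n=o(\sqrt n)$.

*Remark 2.* The batch size conditions of Vats et al. (2019, Theorem 2) make $b_n$ and $a_n$ grow at least like powers of $n$. Their theorem is thus contained in the case of fixed $p$ in Corollary 1. In that case a Harris ergodic chain may start anywhere. Indeed, convergence uniformly over $b$ is unaffected by changing finitely many draws, and tail events have the same probability under every initial law. For growing $p$, our almost sure statements hold from $F$-almost every starting point.

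*Remark 3.* The proofs of Theorems 1–3 do not use the Markov property. They apply to any stationary process whose absolute regularity coefficients satisfy Condition 1.

## 3 Strong Consistency of the Harmonic Batch Means Estimator

By (3), when $c$ is small, mBM can fail only by overestimating the variance in some directions. Inversion turns arbitrarily large overestimates into bounded errors, which can be averaged out.

Split the batches into $k$ consecutive segments of $a'=\lfloor a/k\rfloor$ batches each. Let $\Sigma_n^{(i)}$ be the mBM estimator computed from segment $i$, and define
$$\Sigma_n^H=\left(\frac1k\sum_{i=1}^k\big(\Sigma_n^{(i)}\big)^{-1}\right)^{-1},\qquad R_n^H=L^{-1}\Sigma_n^HL^{-\top}.$$
Like mBM, this estimator is affine equivariant and needs only the batch means. Lodhia, Levin and Levina (2022) studied harmonic means of independent Wishart matrices as a form of shrinkage. We use them to guard against slow mixing and heavy tails.

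**Theorem 2.** *Let Conditions 1 and 2 hold and let $\eta>0$. There are $k_0=k_0(\delta,m,\gamma)$ and constants $C_0,\kappa$ as in Theorem 1 such that the following has probability at least $1-C_0KN^{-\kappa}$. For all admissible $(n,b,p)$ with $n\ge N$, and all $k_0<k\le\log n$ with $c'=p/a'\le1-\gamma$, the estimator is well defined and*
$$(1-\sqrt{c'})^2-\eta\le\lambda_{\min}(R_n^H)\le\lambda_{\max}(R_n^H)\le\frac{k}{k-k_0}\left\{(1+\sqrt{c'})^2+\eta\right\}.$$

**Corollary 2.** *Let Conditions 1 and 2 hold, $n^\gamma\le b_n\le n^{1-\gamma}$ and $p_n/a_n\to0$. Take $k_n=\lfloor\min\{\log n,(a_n/p_n)^{1/2}\}\rfloor$. Then $\|R_n^H-I\|\to0$ with probability 1.*

This is immediate, since $k_n\to\infty$ and $c'\to0$.

*Remark 4.* With $b_n=\lceil n^{\epsilon/2}\rceil$, Corollary 2 covers every $p_n\le n^{1-\epsilon}$. This holds however small $\delta$ is and however close $m$ is to $1+2/\delta$. Neither number has to be known.

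## 4 Effective Sample Size

The multivariate effective sample size of Vats et al. (2019) and its estimator are
$$\mathrm{ESS}=n\left(\frac{\det\Lambda}{\det\Sigma}\right)^{1/p},\qquad\widehat{\mathrm{ESS}}=n\left(\frac{\det\Lambda_n}{\det\Sigma_n}\right)^{1/p},$$
where $\Lambda_n$ is the sample covariance matrix of $Y_1,\dots,Y_n$.

**Theorem 3.** *Let Conditions 1 and 2 hold and let $\eta>0$. For constants as in Theorem 1, with probability at least $1-C_0KN^{-\kappa}$, all admissible $(n,b,p)$ with $n\ge N$ satisfy*
$$\left|\widehat{\mathrm{ESS}}/\mathrm{ESS}-\psi(p/a)\right|\le\eta .$$

Along admissible sequences, $\widehat{\mathrm{ESS}}/\mathrm{ESS}\to1$ with probability 1 if and only if $p_n/a_n\to0$. The corrected estimator $\widehat{\mathrm{ESS}}/\psi(p/a)$ is strongly consistent in ratio along all of them. The critical dimension plays no role.

Since the bound is uniform in $n$, it also holds at a termination time. A rule that stops once $\widehat{\mathrm{ESS}}$ reaches a target may therefore deliver only a fraction $1/\psi(p/a)$ of that target.

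## 5 Examples

### 5.1 Vector Autoregressive Process

Consider a Gaussian VAR(1) process $Y_t=\Phi Y_{t-1}+\epsilon_t$ in $\mathbb R^p$, in coordinates where $F=N_p(0,I)$. Suppose $\|\Phi\|\le\varphi<1$.

The mutual information of $Y_0$ and $Y_h$ is at most $p\varphi^{2h}/\{2(1-\varphi^2)\}$, so Pinsker's inequality gives $\beta(h)=O(\sqrt p\,\varphi^h)$. Also
$$\Sigma=(I-\Phi)^{-1}(I-\Phi\Phi^\top)(I-\Phi)^{-\top}\succeq\frac{1-\varphi}{1+\varphi}I .$$
Both conditions hold for every $\delta$ and $m$, with $K=O((\log 2p)^m)$. Taking $\delta$ and $m$ large makes the last term of (5) negligible. For a sequence of such models with fixed $\varphi$ and $n^\gamma\le b\le n^{1-\gamma}$, we get $\|R_n-I\|\to0$ in probability exactly when $p/a\to0$.

### 5.2 A Sampler That Gets Stuck

Long holding times are a familiar source of counterexamples in MCMC; see Häggström and Rosenthal (2007). Fix $m'>m$. Let $Q$ be the law of $(H,\varepsilon)$, where $\Pr(H>x)=x^{-(m'+1)}$ for $x\ge1$, and $\varepsilon=(\varepsilon_1,\varepsilon_2,\dots)$ is an independent sequence of independent fair signs.

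From the state $(H,\varepsilon)$, the chain jumps to a fresh draw from $Q$ with probability $1/H$. Otherwise it stays where it is. It is reversible with respect to $dF\propto H\,dQ$. Take $g_j=H^{m/(2+\delta)}\varepsilon_j$.

**Theorem 4.** *Let $\delta>0$, $m>1+2/\delta$ and $\gamma\in(0,1/2)$. This chain is polynomially ergodic of order $m$ and satisfies Conditions 1 and 2. If $m'$ is close enough to $m$, then for all deterministic sequences with $n^\gamma\le b_n\le n^{1-\gamma}$ and $p_n\ge n^\gamma p^*(n,b_n)$,*
$$\Pr\left\{\lambda_{\max}(R_n)\ge\frac{n^{-\gamma/2}p_n}{p^*(n,b_n)}\right\}\to1 .$$

So the critical dimension, and the last term of (5), are sharp up to arbitrarily small powers of $n$.

For instance, take $\delta=2$, $m=4$ and $b_n=\lfloor\sqrt n\rfloor$, so that $p^*=n^{1/5}$. With $p_n=\lfloor n^{1/4}\rfloor$ and $m'$ close to 4, the error of mBM diverges although $p_n/a_n\to0$. The harmonic estimator and $\widehat{\mathrm{ESS}}$ remain strongly consistent.

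## 6 Discussion

Two separate effects limit batch means in high dimensions. A shortage of batches spreads the whole spectrum, in the same way for every chain satisfying our conditions. Slow mixing and heavy tails can add outlying eigenvalues at the top. The factor $\psi$ corrects the effective sample size for the first effect, and the harmonic estimator removes the second.

The results have some limits. We identify the exponent of the critical dimension, but not the behavior at that exponent. When $p$ grows, Condition 2 asks for more than coordinatewise moments. Coverage of confidence ellipsoids in growing dimension needs finer accuracy than consistency and is not treated here. Finally, the choice of $k$ in Corollary 2 is asymptotic, and we have not studied it in finite samples.

## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

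Bai, Z. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.

Banerjee, A. and Vats, D. (2024). Multivariate strong invariance principles in Markov chain Monte Carlo. *Electron. J. Stat.* 18.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34; arXiv:2201.05142.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170.

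Chen, D.-F. R. and Seila, A. F. (1987). Multivariate inference in stationary simulation using batch means. *Proc. Winter Simulation Conference*.

Damerdji, H. (1994). Strong consistency of the variance estimator in steady-state simulation output analysis. *Math. Oper. Res.* 19.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

Häggström, O. and Rosenthal, J. S. (2007). On variance conditions for Markov chain CLTs. *Electron. Commun. Probab.* 12.

Jones, G. L., Haran, M., Caffo, B. S. and Neath, R. (2006). Fixed-width output analysis for Markov chain Monte Carlo. *J. Amer. Statist. Assoc.* 101.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.

Lindvall, T. (1979). On coupling of discrete renewal processes. *Z. Wahrsch. Verw. Gebiete* 48.

Lodhia, A., Levin, K. and Levina, E. (2022). Matrix means and a novel high-dimensional shrinkage phenomenon. *Bernoulli* 28.

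Pengel, A., Yang, J. and Zhou, Z. (2024). Gaussian approximation and output analysis for high-dimensional MCMC. arXiv:2407.05492.

Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probab.* 24.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41.

Tikhomirov, K. (2015). The limit of the smallest singular value of random matrices with i.i.d. entries. *Adv. Math.* 284.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vats, D., Flegal, J. M. and Jones, G. L. (2019). Multivariate output analysis for Markov chain Monte Carlo. *Biometrika* 106. Numbering follows arXiv:1512.07713.

Yaskov, P. (2014). Lower bounds on the smallest eigenvalue of a sample covariance matrix. *Electron. Commun. Probab.* 19.

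---

# SUPPLEMENTARY MATERIAL

## A Preliminaries

**Conventions.** It suffices to treat admissible triples with $N\le n\le2N$, and then to sum the failure probabilities over $N,2N,4N,\dots$. There are at most $8N^3$ such triples. They satisfy
$$N/2\le ab\le2N,\qquad b\ge N^\gamma,\qquad N^\gamma/2\le a\le2N^{1-\gamma}.$$

The letter $C$ denotes a number at most $C_1K^{C_1}$. In Sections A–D, $o(1)$ denotes a quantity of size at most $CN^{-\kappa}$, and $o(x)=x\,o(1)$. Here $C_1\ge1$ and $\kappa>0$ depend only on $\delta,m,\gamma,\eta$ and may change between occurrences. "With high probability" (w.h.p.) means with probability $1-o(1)$. This gives the probability stated in the theorems, because $\min(1,x)\le x^{1/C_1}$. We may assume that $N\ge C$ and that $\eta$ is small, and we may prove the bounds with a fixed multiple of $\eta$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm. Put $q=2+\delta$.

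Let $Z_t=L^{-1}(Y_t-\theta)$. Since $L$ is triangular, increasing $p$ only appends coordinates to $Z_t$. Write $S_J=\sum_{t\in J}Z_t$, let $J_j$ be the $j$th batch, and set
$$B_j=b^{-1/2}S_{J_j},\qquad W=a^{-1/2}[B_1,\dots,B_a],\qquad\Pi=I-\mathbf 1\mathbf 1^\top/a .$$
Then
$$R_n=\frac a{a-1}W\Pi W^\top\preceq\frac a{a-1}WW^\top. \tag{6}$$

**Mixing.** Let $\Gamma(h)=\mathrm EZ_0Z_h^\top$. Davydov's covariance inequality gives
$$\|\Gamma(h)\|\le C(1+|h|)^{-s},\qquad\sum_h\Gamma(h)=I. \tag{7}$$
In particular, $\mathrm E(\sum_tf(t)^\top Z_t)^2\le C\sum_t\|f(t)\|^2$ for deterministic $f$.

Fix $q'\in(2,\min(q,4))$ with $m>qq'/\{2(q-q')\}$. This is possible because $m>q/(q-2)$. By Shao and Yu (1996, Theorem 4.1), a centered sequence with strong mixing coefficients at most $h^{-m}$ satisfies $\|\sum_{t\le l}\xi_t\|_{q'}\le C(q,q',m)\sqrt l\max_t\|\xi_t\|_q$. Applying this in each residue class modulo $\lceil K^{1/m}\rceil$ gives
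$$\|u^\top S_J\|_{q'}\le C|J|^{1/2}\quad\text{for intervals }J\text{ and unit vectors }u. \tag{8}$$

We also use Berbee's (1979) coupling. Blocks of the process separated by time at least $h$ can be replaced by independent blocks with the same marginal laws, each differing from its original with probability at most $\beta(h)$. We always couple all coordinates up to the largest admissible $p$ together.

**Lemma 1.** *For each $b$ there are an integer $d$ with $1/d=o(1)$ and i.i.d. centered vectors $\xi_{j,i}$, $j\ge1$, $1\le i\le d$, such that for unit $u$,*
$$d\,\mathrm E\xi_{j,i}\xi_{j,i}^\top=I+o(1),\qquad\|u^\top\xi_{j,i}\|_{q'}\le Cd^{-1/2},\qquad\Big\|u^\top\Big(B_j-\sum_i\xi_{j,i}\Big)\Big\|_2=o(1). \tag{9}$$
*The exponents in these bounds do not depend on $\eta$. Moreover, $\mathrm EB_jB_{j'}^\top=1_{\{j=j'\}}I+o(1)$, and for deterministic $M\succeq0$,*
$$\mathrm E\left|B_j^\top MB_{j'}-1_{\{j=j'\}}\operatorname{tr}M\right|\le C\|M\|_{\mathrm F}+o(1)\operatorname{tr}M. \tag{10}$$

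*Proof.* Let $d=\lceil b^\zeta\rceil$ and $h=\lceil\sqrt b\rceil$. In each batch take $d$ intervals of length $\lfloor b/d\rfloor-h$, each followed by a gap of at least $h$ draws. Let the $\xi_{j,i}$ be Berbee copies of $b^{-1/2}S_J$ for these intervals $J$.

For small $\zeta>0$, the first two claims in (9) follow from (7) and (8). By (7), (8) and Hölder's inequality, the third norm is at most
$$C(d/\sqrt b)^{1/2}+C\sqrt d\,\beta(h)^{1/2-1/q'},$$
which is $o(1)$ for small $\zeta$. The covariance statement follows from (9).

Diagonalizing $M$ shows that replacing each $B_j$ by $\sum_i\xi_{j,i}$ changes the left side of (10) by $o(1)\operatorname{tr}M$. Expand the resulting form. Terms belonging to different unordered pairs of distinct vectors are uncorrelated, and each has second moment at most $C\|M\|_{\mathrm F}^2/d^2$. Together they contribute at most $C\|M\|_{\mathrm F}$.

If $j=j'$ there are also $d$ independent diagonal terms. Their total mean is $(1+o(1))\operatorname{tr}M$, and each has $L^{q'/2}$ norm at most $C\operatorname{tr}M/d$. By the von Bahr–Esseen inequality, their centered sum has $L^1$ norm at most $Cd^{2/q'-1}\operatorname{tr}M$. ∎

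**Lemma 2.** *Let $p\le a\le2N$. Let the $p\times a$ matrix $\Xi$ be a sum of independent centered matrices of Frobenius norm at most $\varrho$. Suppose there are $0\le v_j\le C$ such that every matrix $A$ with columns $A_j$ satisfies*
$$\mathrm E\langle A,\Xi\rangle^2\le a^{-1}\sum_jv_j\|A_j\|^2, \tag{11}$$
*where $\langle A,\Xi\rangle=\operatorname{tr}A^\top\Xi$. Put $\bar v=a^{-1}\sum_jv_j$. With probability at least $1-5Ne^{-\log^2N}$,*
$$\|\Xi\|\le\sqrt{\bar v}+\sqrt{(p/a)\max_jv_j}+C\big(a^{-1/2}+\varrho^{1/3}+\varrho\big)\log^2N,$$
$$\|\Xi\|_{\mathrm F}\le\sqrt{p\bar v}+C\big(a^{-1/2}+p^{1/4}\varrho^{1/2}+\varrho\big)\log^2N .$$

*Proof.* Let $G$ be a centered Gaussian matrix with the covariance of $\Xi$. Apply the edge universality theorem of Brailovskaya and van Handel (2024, Section 2.2.1) to the self-adjoint dilation. It states that, outside an event of probability $(p+a)e^{-t}$,
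$$\|\Xi\|\le\mathrm E\|G\|+C\big(\sigma_*t^{1/2}+\varrho^{1/3}\sigma^{2/3}t^{2/3}+\varrho t\big).$$
Here $\sigma^2=\max(\|\mathrm E\Xi\Xi^\top\|,\|\mathrm E\Xi^\top\Xi\|)$, and $\sigma_*^2=\sup\mathrm E(u^\top\Xi w)^2$ over unit vectors $u,w$. By (11), $\sigma^2\le C$ and $\sigma_*^2\le C/a$.

Again by (11), adding a suitable independent centered Gaussian matrix to $G$ produces independent entries of variance $v_j/a$ in column $j$. Jensen's inequality and the Chevet–Gordon bound (Gordon, 1985) then give
$$\mathrm E\|G\|\le\sqrt{\bar v}+\sqrt{(p/a)\max_jv_j}.$$

For the second bound, (11) gives $\mathrm E\|\Xi\|_{\mathrm F}\le\sqrt{p\bar v}$. Talagrand's inequality in the form of Klein and Rio (2005, Theorem 1.1) gives
$$\Pr\{\|\Xi\|_{\mathrm F}\ge\mathrm E\|\Xi\|_{\mathrm F}+x\}\le\exp\left\{-\frac{x^2}{2\max_jv_j/a+4\varrho\,\mathrm E\|\Xi\|_{\mathrm F}+3\varrho x}\right\}.$$
Take $t=\log^2N$, and choose $x$ to make the last bound $e^{-t}$. ∎

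The next lemma uses the barrier method of Batson, Spielman and Srivastava (2012), adapted to random vectors by Srivastava and Vershynin (2013) and Yaskov (2014). The penalty term in its proof is a variational form of the regularizing shift of Chafaï and Tikhomirov (2018). We need a version that allows updates of higher rank and deletion of terms.

**Lemma 3.** *Let $V_1,\dots,V_k$ be i.i.d. $p\times r$ matrices, with $N^{\gamma/4}\le k\le2N$. Let $0<\phi\le C$, $1\le T\le C$ and $0\le\mu\le T$. Define*
$$\Delta(M,V)=\min\left\{T,\ \frac{\operatorname{tr}(V^\top M^2V)}{\operatorname{tr}(M^2)\,(1+\|V^\top MV\|)}\right\}.$$
*Suppose $\mathrm E\Delta(M,V_1)\ge\mu$ for all $M\succ0$ with $\operatorname{tr}M\le\phi$ and $\|M\|_{\mathrm F}\le k^{-1/4}$. Let $j=o(k)$. Outside an event of probability $e^{-k/C}$, every sum obtained from $\sum_iV_iV_i^\top$ by omitting at most $j$ terms has smallest eigenvalue at least $k(\mu-\eta)-p/\phi$.*

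*Proof.* Put $\omega=k^{1/4}$. For symmetric $A$ define
$$\Psi(A)=\max\left\{l-\omega^2\operatorname{tr}(A-lI)^{-1}:\ l<\lambda_{\min}(A),\ \operatorname{tr}(A-lI)^{-1}\le\phi\right\}.$$
The feasible set is a closed half-line. The objective is strictly concave and tends to $-\infty$ as $l\to-\infty$, so it has a unique maximizer $l$. Its derivative there is nonnegative. Hence $M=(A-lI)^{-1}$ satisfies $\operatorname{tr}M\le\phi$ and $\|M\|_{\mathrm F}\le1/\omega$. Also $\Psi(A)\le\lambda_{\min}(A)$ and $\Psi(0)\ge-p/\phi-\omega^2\phi$.

Let $\vartheta=1-T/\omega$, $t=\vartheta^2\Delta(M,V)$ and $M_t=(A-(l+t)I)^{-1}$. The matrices $M$ and $M_t$ commute, and $M\preceq M_t\preceq M/\vartheta$. Thus
$$\operatorname{tr}M_t-\operatorname{tr}M=t\operatorname{tr}(MM_t)\le t\operatorname{tr}(M^2)/\vartheta .$$
By Woodbury's identity, adding $VV^\top$ to $A$ lowers $\operatorname{tr}M_t$ by
$$\operatorname{tr}\left\{(I+V^\top M_tV)^{-1}V^\top M_t^2V\right\}\ge\vartheta\,\Delta(M,V)\operatorname{tr}(M^2)=t\operatorname{tr}(M^2)/\vartheta .$$
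So $l+t$ is feasible for $A+VV^\top$, with no larger trace. Therefore
$$\Psi(A+VV^\top)\ge\Psi(A)+\vartheta^2\Delta(M,V).$$

Add a fixed set of $k-j$ terms one at a time. Each $\Delta$ lies in $[0,T]$ and has conditional mean at least $\mu$. By the Azuma–Hoeffding inequality, their sum is at least $(k-j)(\mu-\eta/2)$ outside an event of probability $e^{-k/C}$. Since $\vartheta=1-o(1)$ and $\omega^2\phi=o(k)$, this proves the bound for that set. There are at most $k^j=e^{o(k)}$ such sets, so a union bound finishes the proof. ∎

## B Proof of Theorem 1

We bound the spectrum from above, then from below, and then identify its bulk.

**Lemma 4.** *W.h.p., all admissible triples satisfy $p^{-1}\operatorname{tr}R_n\le1+o(1)$ and the upper bound in (5).*

*Proof.* Put $\ell=N^{1/(m+1)}$ and $\zeta=\frac18\min\{\gamma,(s-1)/(m+1)\}$.

*Step 1: one coupling for all batch sizes.* Let $l_1=\lceil\ell N^\zeta\rceil$ and $l_2=l_1\lceil N^\zeta\rceil$. Cover $\{1,\dots,2N\}$ by consecutive intervals, called tiles, of lengths $l_2,l_1,l_2,l_1,\dots$. There are at most $CN/\ell$ tiles. Couple the long tiles with independent copies, and separately do the same for the short tiles. Some copy differs from its original with probability at most $C(N/\ell)l_1^{-m}\le CN^{-m\zeta}$.

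*Step 2: truncation.* For a tile $J$, let $\mathcal G_J$ be the event that
$$\sum_{t\in J}\|Z_t\|^2\le p\,l_2(N/\ell)^{2/q}N^\zeta\quad\text{for every admissible }p .$$
The left side increases with $p$ and has $L^{q/2}$ norm at most $K^2pl_2$. Apply Markov's inequality, with half the threshold, at dyadic $p$ and at the largest $p$. This gives
$$\sum_J\Pr(\mathcal G_J^c)\le CN^{-\zeta}\log N=o(1).$$

Let $W_J$ be the matrix $W$ with $Z_t$ replaced by zero for $t\notin J$, so that $W=\sum_JW_J$. Put $x=p/p^*(N,b)$, and note that $(N/\ell)^{2/q-1}=N^{-s/(m+1)}$. On $\mathcal G_J$, the Cauchy–Schwarz inequality gives
$$\|W_J\|_{\mathrm F}^2\le\frac{\min(b,l_2)}{ab}\sum_{t\in J}\|Z_t\|^2\le CN^{5\zeta}x .$$

Let $\Xi_{\rm long}$ and $\Xi_{\rm short}$ be the sums of the independent copies of $W_J1_{\mathcal G_J}-\mathrm E[W_J1_{\mathcal G_J}]$ over the two kinds of tiles. W.h.p., for all triples at once,
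$$W=\Xi_{\rm long}+\Xi_{\rm short}+W_0,\qquad W_0=-\sum_J\mathrm E[W_J1_{\mathcal G_J^c}]. \tag{12}$$

*Step 3: variances.* Given $A$, let $f(t)=A_j/\sqrt{ab}$ for $t\in J_j$, $j\le a$, and let $f(t)=0$ otherwise. Put $f_J=f1_J$. Then $\|f\|^2:=\sum_t\|f(t)\|^2=\|A\|_{\mathrm F}^2/a$. By (7),
$$\mathrm E\langle A,W_J\rangle^2=\|f_J\|^2+\sum_h\sum_tf_J(t)^\top\Gamma(h)\{f_J(t+h)-f_J(t)\}\le C\|f_J\|^2. \tag{13}$$
Cauchy–Schwarz now gives $|\langle A,W_0\rangle|\le C\|f\|\{\sum_J\Pr(\mathcal G_J^c)\}^{1/2}$. Hence $\|W_0\|_{\mathrm F}=o(1)$.

A term of the double sum in (13) vanishes unless $t\in J$ and $t+h$ lies outside the batch or the tile of $t$. For long tiles, such $t$ make up a fraction at most $|h|(3/b+1/l_2)\le4|h|N^{-\zeta}$ of each batch. Since $f$ is constant on batches, the double sums over all long tiles total at most
$$2\|f\|^2\sum_h\|\Gamma(h)\|\min(1,4|h|N^{-\zeta})^{1/2}=o(1)\|f\|^2 .$$
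Truncation and centering do not increase second moments. So $\Xi_{\rm long}$ satisfies (11) with $v_j=1+o(1)$.

By (13), $\Xi_{\rm short}$ satisfies (11) with $v_j$ equal to $C$ times the fraction of batch $j$ covered by short tiles. For these weights, $\bar v\le CN^{-\zeta}$ and $\max_jv_j\le C(N^{-\zeta}+l_1/b)$.

*Step 4: conclusion.* Apply Lemma 2 to both matrices with $\varrho^2=CN^{5\zeta}x$, and take a union bound over the triples. Since $x\le pN^{-8\zeta}$, we have $\varrho=o(\sqrt p)$. Thus $\|W\|_{\mathrm F}\le(1+o(1))\sqrt p$, and (6) gives the trace bound.

If $x\le N^{-6\zeta}$, then $\varrho=o(1)$. Also $cl_1/b\le2pl_1/N=o(1)$, because $p\le N^{s/(m+1)-6\zeta}$ and $s<m$. So $\|\Xi_{\rm short}\|=o(1)$, and (12) gives $\|W\|\le1+\sqrt c+o(1)$.

If $x>N^{-6\zeta}$, then $\|W\|^2\le C(1+\varrho^2)\log^4N\le N^{7\zeta}x$.

In both cases (6) gives the upper bound in (5), since $p^*(n,b)\le2p^*(N,b)$. ∎

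**Groups of batches.** Fix an integer $r\ge1/\eta$ depending only on $\eta$ and $\gamma$. Arrange the batches in groups of $r+1$, skipping one batch after each group. Let $O$ be an $(r+1)\times r$ matrix with orthonormal columns orthogonal to $\mathbf 1$. Let $V_i$ be the matrix of the $B_j$ in group $i$, multiplied on the right by $O$.

The sum of squares within groups is dominated by the total centered sum of squares. So for any run of $a'$ consecutive batches, the standardized mBM estimator $R'$ of that run satisfies
$$(a'-1)R'\succeq\sum_iV_iV_i^\top, \tag{14}$$
where the sum is over the $k=a'/(r+2)+O(1)$ groups contained in the run. The difference of the two sides has rank at most $a'-rk$.

For each $b$, take i.i.d. Berbee copies $V_i^*$ of the groups up to time $2N$. The expected number with $V_i^*\ne V_i$ is at most $(N/b)Kb^{-m}$. Put $\zeta'=\gamma(m-1)/2$. Then $\sum_{b\ge N^\gamma}Kb^{-m}N^{\zeta'}=o(1)$, so by Markov's inequality, w.h.p.,
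$$\#\{i:V_i^*\ne V_i\}\le(N/b)N^{-\zeta'}\quad\text{for all admissible }b. \tag{15}$$
From Lemma 1, $\mathrm EV_iV_i^\top=rI+o(1)$, and for $M\succeq0$,
$$\mathrm E\|V_i^\top MV_i-(\operatorname{tr}M)I_r\|\le C\|M\|_{\mathrm F}+o(1)\operatorname{tr}M. \tag{16}$$

**Lemma 5.** *W.h.p., the following holds for all admissible triples. Every run of $a'\ge a/(2\log n)$ consecutive batches among the first $a$, with $c'=p/a'\le1-\gamma$, satisfies $\lambda_{\min}(R')\ge(1-\sqrt{c'})^2-4\eta$.*

*Proof.* Take $\phi=\sqrt{c'}/(1-\sqrt{c'})\le2/\gamma$, and let $M$ be as in Lemma 3. The variable $U=\operatorname{tr}(V_1^\top M^2V_1)/\operatorname{tr}M^2$ has mean $r+o(1)$, and $\|U\|_{q'/2}\le C$ by (8). Moreover,
$$\Delta(M,V_1)\ge\frac{\min(T,U)}{1+\phi}-T\big(\|V_1^\top MV_1\|-\phi\big)_+ .$$
Choose $T\le C$ with $\mathrm E(U-T)_+\le\eta/2$. By (16), Lemma 3 applies to the $V_i^*$ with $\mu=r/(1+\phi)-\eta$.

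By (15), only $o(k)$ groups in the run differ from their copies. Omit these and use (14) to get
$$\lambda_{\min}(R')\ge\frac1{1+\phi}-\frac{c'}\phi-4\eta=(1-\sqrt{c'})^2-4\eta .$$
The failure probability in Lemma 3 permits a union bound over all triples and runs. ∎

Let $\mu_c$ be the Marchenko–Pastur law with ratio $c\in(0,1)$. We use three standard facts (Bai and Silverstein, 2010). Its support is $[(1-\sqrt c)^2,(1+\sqrt c)^2]$. It satisfies $\int\log x\,d\mu_c=-\log\psi(c)$. For $z>0$, the number $y_c=c\int(x+z)^{-1}d\mu_c$ is the positive root of
$$c=zy+y/(1+y). \tag{17}$$
The next proof is the usual leave-one-out argument (see Bai and Zhou, 2008), applied to groups.

**Lemma 6.** *Fix $c_1>0$ and $f\in C_0[0,\infty)$, depending only on $\eta$ and $\gamma$. W.h.p., all admissible triples with $c\ge c_1$ satisfy $|p^{-1}\operatorname{tr}f(R_n)-\int f\,d\mu_c|\le\eta$.*

*Proof.* A finite signed measure on $[0,\infty)$ is determined by its Stieltjes transform. So the functions $(x+z)^{-1}$, $z>0$, span a dense subspace of $C_0[0,\infty)$. It is therefore enough to treat one fixed $z$, with an arbitrarily small fixed tolerance.

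Use the $k$ groups in the full run. Put
$$M=\Big\{\sum_iV_i^*V_i^{*\top}+(a-1)zI\Big\}^{-1},\qquad y=\mathrm E\operatorname{tr}M .$$
Let $M_i$ be the same inverse without term $i$, and let $Q_i=V_i^{*\top}M_iV_i^*$. If two nonnegative definite matrices differ by rank $j$, the traces of the corresponding inverses differ by at most $j/\{(a-1)z\}$. Hence $|\operatorname{tr}M_i-\operatorname{tr}M|\le C/a$. McDiarmid's inequality then gives
$$\Pr\{|\operatorname{tr}M-y|>a^{-1/4}\}\le2e^{-\sqrt a/C}.$$

The matrix $M_i$ is independent of $V_i^*$, with $\|M_i\|_{\mathrm F}\le C/\sqrt a$ and $\operatorname{tr}M_i\le C$. So (16) gives $\mathrm E\|Q_i-yI\|=o(1)$. By Woodbury's identity,
$$p-(a-1)z\operatorname{tr}M=\sum_i\operatorname{tr}\{Q_i(I+Q_i)^{-1}\}.$$
Take expectations and divide by $a$:
$$c=zy+\frac r{r+2}\,\frac y{1+y}+o(1).$$
The right side of (17) has slope at least $z$ in $y$. Thus $|y-y_c|\le2/(rz)+o(1)$.

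By (14) and (15), the matrix $(a-1)R_n-\sum_iV_i^*V_i^{*\top}$ has rank at most $2a/r+o(a)$. So w.h.p., for all triples,
$$\left|a^{-1}\operatorname{tr}(R_n+zI)^{-1}-y_c\right|\le4/(rz)+o(1).$$
Divide by $c\ge c_1$ and take $r$ large. ∎

*Proof of Theorem 1.* Lemma 4 gives the upper bound in (5). Lemma 5 with $a'=a$ gives the lower bound in (3). Together they also give
$$(1-\sqrt c)^2-4\eta\le\lambda_{\min}(R_n)\le(\det R_n)^{1/p}\le p^{-1}\operatorname{tr}R_n\le1+\eta .$$
If $c\le\eta^2$, this and $\lambda_{\max}\ge\lambda_{\min}$ prove the remaining claims, with a fixed multiple of $\eta$.

Now let $\eta^2\le c\le1-\gamma$. The mass of $\mu_c$ within $\eta$ of either endpoint is bounded below uniformly in $c$. Apply Lemma 6, with a small enough tolerance, to a finite partition of unity on $[0,4]$ by tent functions of width $\eta$. It follows that $R_n$ has an eigenvalue within $2\eta$ of each endpoint. This completes (3) and (5).

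For (4), all eigenvalues are at least $\gamma^2/8$ by Lemma 5. Choose $T_0\ge4$ with $\log T_0/T_0\le\eta$. Take $f\in C_0[0,\infty)$ equal to $\log$ on $[\gamma^2/8,T_0]$, with $0\le f\le\log$ beyond $T_0$. Then
$$0\le p^{-1}\log\det R_n-p^{-1}\operatorname{tr}f(R_n)\le\eta\,p^{-1}\operatorname{tr}R_n\le2\eta .$$
Lemma 6 now gives (4). ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\gamma/2$ in place of $\gamma$. Let $N\to\infty$, and then let $\eta\to0$ along a sequence. This gives the last assertion.

The error $\|R_n-I\|$ is nondecreasing in $p$, because the matrix in a smaller dimension is a principal submatrix. So the error also stays away from zero along any subsequence with $p_n>(1-\gamma)a_n$. The equivalence follows. ∎

## C Proof of Theorem 2

Let $R^{(i)}=L^{-1}\Sigma_n^{(i)}L^{-\top}$, so that $R_n^H$ is the harmonic mean of the $R^{(i)}$. Lemma 5 applies to every segment. It gives invertibility and the lower bound. For the upper bound put $\lambda=(1+\sqrt{c'})^2+\eta$.

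*Step 1: one segment.* We construct a matrix $D_1$, a function of the first segment only, such that
$$0\preceq D_1\preceq I,\qquad\|\mathrm ED_1\|\le CN^{-\kappa_1},\qquad(R^{(1)})^{-1}\succeq\lambda^{-1}(I-D_1). \tag{18}$$
Here $\kappa_1>0$ depends only on $\delta,m,\gamma$, and the last inequality is asserted when $R^{(1)}$ is invertible.

With the vectors of Lemma 1, let $\hat\xi_{j,i}$ be $\xi_{j,i}1\{\|\xi_{j,i}\|^2\le p/\sqrt d\}$ minus its mean. Truncation occurs with probability at most $C/\sqrt d$. By Hölder's inequality and independence, for unit $u$,
$$\mathrm E\Big\{u^\top\sum_i(\xi_{j,i}-\hat\xi_{j,i})\Big\}^2\le Cd^{-(1/2-1/q')}.$$
Let $\Xi$ have columns $(a')^{-1/2}\sum_i\hat\xi_{j,i}$ for $j\le a'$, and put $U=(a')^{-1/2}[B_1,\dots,B_{a'}]-\Xi$. The last display and (9) give $\|\mathrm EUU^\top\|\le CN^{-\kappa_1}$.

Lemma 2 applies to $\Xi$, with $a'$ columns, $v_j=1+o(1)$ and $\varrho=2d^{-1/4}$. So $\|\Xi\|\le1+\sqrt{c'}+o(1)$ outside an event of probability $5Ne^{-\log^2N}$. For every $\epsilon>0$,
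$$(\Xi+U)(\Xi+U)^\top\preceq(1+\epsilon)\Xi\Xi^\top+(1+1/\epsilon)UU^\top .$$
Take $\epsilon=\eta/8$. When the bound on $\|\Xi\|$ holds, (6) gives $R^{(1)}\preceq\lambda(I+CUU^\top)$.

In that case set $D=I-(I+CUU^\top)^{-1}$, and note that $D\preceq CUU^\top$. Otherwise set $D=I$. Since inversion reverses the matrix order, $D$ satisfies (18). So does its conditional expectation given the first segment, which we take as $D_1$.

*Step 2: averaging.* Let $D_i$ be the same function of segment $i$. By stationarity it satisfies (18) with $R^{(i)}$.

Segments of the same parity are separated by $a'b\ge N/(C\log N)$ draws. Couple the odd segments with independent copies, and separately the even ones. There are at most $CN\log N$ pairs $(a',b)$, since $a'b\le2N$. Hence all these couplings succeed outside an event of probability
$$CN^{1-m}(\log N)^{m+2}=o(1).$$

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) states that independent $p\times p$ matrices $0\preceq D_i\preceq I$ with $\|\sum_i\mathrm ED_i\|\le\mu$ satisfy
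$$\Pr\Big\{\Big\|\sum_iD_i\Big\|\ge t\Big\}\le p\,(e\mu/t)^t\quad\text{for }t\ge\mu .$$
For each parity we may take $\mu=N^{-\kappa_1/2}$. With $t=\max(3,12/\kappa_1)$, the bound is at most $2N^{-5}$. This permits a union bound over $(n,b,p,k)$.

Set $k_0=2t$. Then w.h.p. $\|\sum_{i\le k}D_i\|\le k_0$ in all cases, and (18) gives
$$(R_n^H)^{-1}=\frac1k\sum_i(R^{(i)})^{-1}\succeq\lambda^{-1}(1-k_0/k)I .$$
This is the upper bound. ∎

## D Proof of Theorem 3

By (4), it suffices to show that $(\det\Lambda_n/\det\Lambda)^{1/p}$ is within a fixed multiple of $\eta$ of 1, w.h.p. and for all triples.

For unit $u$ and any integer $h_0\ge1$, (7) gives
$$1\le(2h_0+1)u^\top\Gamma(0)u+Ch_0^{1-s}.$$
Choosing $h_0$ to make the last term at most $1/2$ shows that $\Sigma\preceq C\Lambda$. Let $Z_t'$ be $Y_t-\theta$ standardized by the Cholesky factor of $\Lambda$. Then $\mathrm EZ_t'Z_t'^\top=I$ and $\|u^\top Z_t'\|_q\le C$.

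Let $h=\lceil N^{\gamma/2}\rceil$. In each residue class modulo $h$, couple the $Z_t'$, $t\le2N$, with independent copies. The expected total number of failures is at most $2NKh^{-m}$. Since $m>1$, the number of failures is $o(N/h)$ w.h.p.

*Smallest eigenvalue.* Each class has $k=n/h+O(1)$ members up to time $n$. Apply Lemma 3 to their copies, with $r=1$ and $\phi=N^{-\gamma/4}$. Here $\mathrm EZ_t'^\top MZ_t'\le\phi=o(1)$. As in Lemma 5, we may therefore take $\mu=1-\eta$ for some $T\le C$. Also $p/\phi=o(k)$. Omit the failures and sum over the classes to obtain
$$\lambda_{\min}\Big(n^{-1}\sum_{t\le n}Z_t'Z_t'^\top\Big)\ge1-3\eta .$$

*Trace.* The variables $\|Z_t'\|^2/p$ have mean 1 and $L^{q'/2}$ norm at most $C$. Hölder's inequality for the coupling error, and the von Bahr–Esseen inequality in each class, give
$$\mathrm E\Big|(np)^{-1}\sum_{t\le n}\|Z_t'\|^2-1\Big|=o(1).$$
Apply Markov's inequality on geometric grids of ratio $1+\eta$ in $n$ and $p$. These contain at most $C\log N$ pairs. The sum is nondecreasing in both $n$ and $p$, so w.h.p. it is at most $(1+\eta)^3np$ for all triples.

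*Centering.* By (7) and $\Sigma\preceq C\Lambda$, we have $\mathrm E\|\sum_{t\in J}Z_t'\|^2\le Cp|J|$. Dyadic decomposition gives
$$\mathrm E\max_{n\le2N}\Big\|\sum_{t\le n}Z_t'\Big\|^2\le CpN\log^2N .$$
Use this at the largest admissible $p$, which is at most $2N^{1-\gamma}$. It shows that w.h.p. all the sample means of the $Z_t'$ have norm $o(1)$.

Thus the sample covariance matrix of the $Z_t'$ has smallest eigenvalue at least $1-4\eta$ and trace at most $(1+4\eta)p$. The $p$th root of its determinant lies between $1-4\eta$ and $1+4\eta$. That root equals $(\det\Lambda_n/\det\Lambda)^{1/p}$. ∎

## E Proof of Theorem 4

*The conditions.* The jump times form an aperiodic renewal process. Given $H$, a holding time is geometric with mean $H$. Since $\mathrm E_QH^{m+1}<\infty$, the increments and the stationary delay have finite $m$th moments.

For two independent aperiodic renewal processes whose delays and increments have finite $m$th moments, the first common renewal time $\tau$ has a finite $m$th moment (Lindvall, 1979). Run one chain from $x$ and one from $F$, and merge them at $\tau$. This gives
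$$\|P^h(x,\cdot)-F\|_{TV}\le h^{-m}\,\mathrm E_{x,F}\tau^m,$$
and the last factor is $F$-integrable in $x$. So the chain is polynomially ergodic of order $m$, and Condition 1 holds.

The signs are independent across coordinates and across sojourns. Hence $\Sigma=\sigma^2I$ with $\sigma^2=\mathrm E_F[H^{2m/q}(2H-1)]$. This is finite because $2m/q+1<m$. Khintchine's inequality and $\mathrm E_FH^m<\infty$ give Condition 2.

*A long sojourn.* Choose $0<\zeta<1/(m+1)$ with $\zeta(2+2m/q)<\gamma/4$, and put $h_n=n^{1/(m+1)-\zeta}$. Take $m'>m$ close enough to $m$ that $nh_n^{-(m'+1)}\to\infty$.

Call a sojourn *long* if its length and its value of $H$ are both at least $h_n$. Sojourns after the first are i.i.d., and each is long with probability at least a constant times $h_n^{-(m'+1)}$. The number of sojourns starting before time $n/4$ grows linearly in $n$. So with probability tending to 1, one of them is long. Holding times have finite variance, so with probability tending to 1 none of them is longer than $\sqrt n$.

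Take the first long sojourn, with length $l$ and state $(H,\varepsilon)$. Put $u=p^{-1/2}(\varepsilon_1,\dots,\varepsilon_p)^\top$. Let $w\in\mathbb R^a$ list the sizes of its overlaps with the batches. At most $l/b+2\le a/2$ entries of $w$ are nonzero, and they sum to $l$. Therefore
$$\|\Pi w\|^2\ge\|w\|^2/2\ge l\min(l,b)/6 .$$

Write $W=W_1+W_2$, where $W_1$ is the contribution of this sojourn. Since $(1+2m/q)/(m+1)-1=-s/(m+1)$, for large $n$ we have
$$\|\Pi W_1^\top u\|^2=\frac{pH^{2m/q}\|\Pi w\|^2}{\sigma^2ab}\ge\frac{p\,h_n^{1+2m/q}\min(h_n,b)}{6\sigma^2n}\ge\frac{n^{-\gamma/4}p}{p^*(n,b)} .$$
The right side tends to infinity.

*The other sojourns.* Let $\mathcal H$ be generated by the jump times and the values of $H$. Given $\mathcal H$, the signs of the other sojourns are fair and independent of $u$. With $e_1$ the first coordinate vector, it follows that
$$\mathrm E\big[\|W_2^\top u\|^2\mid\mathcal H\big]\le\mathrm E\big[\|W^\top e_1\|^2\mid\mathcal H\big].$$
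The right side has bounded mean by (7), so $\|W_2^\top u\|$ is bounded in probability. Finally, (6) gives
$$\lambda_{\max}(R_n)^{1/2}\ge\|\Pi W_1^\top u\|-\|W_2^\top u\|,$$
and the theorem follows. ∎
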